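# System-Level Risk in Restless Bandits: An Approximation Scheme for Planning and Optimal Regret for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restless bandit, an agent shares a per-period budget among $N$ Markov decision processes, called arms. Applying a utility to each arm separately does not penalize the event that many arms do badly together. We therefore study risk criteria on the *total* reward, for arbitrary heterogeneous arms and without indexability. For a fixed horizon or discount factor, every instance with enough arms reduces in polynomial time to a decision tree of constant size. The tree reproduces all achievable reward distributions up to a shift of $\varepsilon N$, outside an event of probability $e^{-\kappa N}$. This gives one approximation scheme for all monotone utilities, for entropic risk, and for CVaR at exponentially small levels. Under exponential utility, index policies can lose $\Omega(N)$, and a gap of $N^{1-\delta}$ is NP-hard to attain. When the transitions are unknown, the minimax regret under exponential utility over $K\le e^{cN}$ episodes is of order $NK^{2/3}$, up to a logarithmic factor. Thompson sampling can have linear regret throughout this range.

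## 1 Introduction

The restless bandit (RB) model of Whittle (1988) describes the allocation of a scarce resource among arms that keep evolving whether or not they are served. It is a standard model for machine maintenance, patient scheduling and communication networks.

For the expected reward, the problem is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), but it is easy to approximate when there are many arms. Index policies are asymptotically optimal under suitable conditions (Weber and Weiss, 1990; Hu and Frazier, 2017). Over a fixed horizon, a Lagrangian policy loses only $O(\sqrt N)$, even with heterogeneous arms (Brown and Smith, 2020). Recent work obtains smaller gaps (Yan et al., 2024; Hong et al., 2026), treats heterogeneous arms in the long run (Zhang et al., 2025), and bounds the sample complexity of learning (Wu et al., 2026). All of these results are risk-neutral.

Akbarzadeh et al. (2024) introduce risk-awareness by applying a utility to the cumulative reward of each arm. They give sufficient conditions for indexability and a $\tilde O(N^2\sqrt K)$ Bayesian regret bound for Thompson sampling. One of their motivations is the danger that many machines fail at once. Their objective, however, depends only on the marginal reward distribution of each arm, so it cannot distinguish simultaneous failures from scattered ones. To do that, the risk criterion must be applied to the system as a whole.

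Much less is known about system-level criteria. An index rule remains optimal under exponential utility when passive arms are frozen and one arm is played at a time (Denardo et al., 2007). Large-deviation limits have been derived for risk-sensitive queues and for exchangeable agents (Atar et al., 2014; Dupuis et al., 2019). General risk-sensitive learning bounds grow with the number of states and exponentially with the range of the total reward (Fei et al., 2020; Essakine and Vernade, 2026), which makes them exponential in $N$ for an RB. We know of no earlier polynomial-time asymptotically optimal policy for general RBs under system-level exponential risk aversion, and of no regret bound polynomial in $N$.

This paper makes three contributions.

1. We give an approximation scheme that serves a wide class of system-level criteria at once (Theorem 2 and Corollary 3). It makes no assumption on the arms or on the size of their state spaces.
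2. We show that the risk-neutral theory does not carry over. No choice of indices is asymptotically optimal in general (Proposition 1), and the $o(N)$ gap of our scheme cannot be improved to $N^{1-\delta}$ (Theorem 4).
3. We show that $O(\log N)$ episodes suffice to control tails of probability $e^{-\kappa N}$ when the budget is proportional to $N$ (Theorem 5). Under exponential utility, the optimal regret exponent is $2/3$ (Theorems 6 and 7).

Several ingredients have precedents. Li and Deshpande (2011) summarize independent sums by exponential moments, and Daskalakis and Papadimitriou (2015) do so by ordinary moments. Stagewise couplings of scenario trees appear in Pflug and Pichler (2012). Our coupling has to preserve exponentially small tails under adaptive control. Our exploration rule follows reward-free exploration (Jin et al., 2020; Kaufmann et al., 2021) and uses an absorbing state in the manner of Kearns and Singh (2002). The exponent $2/3$ arises because information must be paid for, as in partial monitoring (Cesa-Bianchi et al., 2006).

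Section 2 defines the problems. Sections 3 and 4 treat planning and learning, Section 5 treats the discounted infinite horizon, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Definition for Finite-Horizon RB

### 2.1 Notation

Periods are indexed by $t\in\{0,\dots,T-1\}$ and arms by $i\in\{1,\dots,N\}$. Bold letters denote vectors over arms. We write $\|\cdot\|$ for the maximum norm and $\mathrm{KL}$ for relative entropy. The symbol $\mathrm{poly}$ denotes a polynomial in the input length whose degree is an absolute constant.

We write $Z\approx_{\varepsilon,\kappa}Z'$ if the random variables $Z$ and $Z'$ can be coupled so that
$$\mathbb P(|Z-Z'|>\varepsilon N)\le e^{-\kappa N}.$$

### 2.2 The Model

Arm $i$ has a state space $\mathcal X^i$ with at most $S$ elements, an initial state $x_0^i$, kernels $P^i_t(y\mid x,a)$ and rewards $r_t^i(x,a)\in[0,1]$. The action $a$ is $0$ (passive) or $1$ (active). A joint action is *feasible* if it activates at most $M$ arms, where $1\le M\le N$. Given the actions, the arms move independently.

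A policy $\pi$ chooses feasible actions. It may randomize and may use the whole history. Its total reward is
$$R^\pi=\sum_{t=0}^{T-1}\sum_{i=1}^N r^i_t(X^i_t,A^i_t).$$
In computational statements, the data are rational and are listed arm by arm.

### 2.3 Planning Problem

**Problem SRB (System-level risk-aware RB).** Given a criterion $\rho$, find a policy that maximizes $\rho(R^\pi)$.

We consider expected utilities $\mathbb E\,U(Z)$ with $U$ non-decreasing, as well as
$$\rho_\theta(Z)=-\frac1\theta\log\mathbb E\,e^{-\theta Z},\qquad \mathrm{CVaR}_\alpha(Z)=\max_{s}\Big\{s-\frac1\alpha\mathbb E(s-Z)^+\Big\}.$$
The entropic criterion $\rho_\theta$ is the certainty equivalent of exponential utility, and it is risk-averse for $\theta>0$. It is additive over independent summands. A fixed $\theta$ therefore gives each arm a risk premium of order one, and makes events of probability $e^{-\Theta(N)}$ matter.

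The *gap* of a policy $\pi$ is $\sup_{\pi'}\rho(R^{\pi'})-\rho(R^\pi)$.

For $\theta>0$, a fair lottery between $u$ and $v$ has entropic value
$$\frac{u+v}2-\psi(u-v),\qquad\text{where }\ \psi(s):=\frac1\theta\log\cosh\frac{\theta s}2. \tag{1}$$
The function $\psi$ is even and strictly convex, with $\psi(0)=0$ and $|\psi'|\le 1/2$.

### 2.4 Learning Problem

**Problem LSRB (Learning SRB).** The rewards are known and the kernels are not. In each episode $k=1,\dots,K$, the system restarts from $\boldsymbol x_0$ and the agent runs a policy $\pi_k$ chosen from its past observations. For a given $\theta>0$, minimize
$$\mathcal R(K)=\mathbb E\sum_{k=1}^K\Big[\max_\pi\rho_\theta(R^\pi)-\rho_\theta(R^{\pi_k})\Big].$$

## 3 Index Policies and an Approximation Scheme

### 3.1 Failure of Index Policies

In an *index policy*, each arm computes a number from its own history. Arms with non-negative indices are activated in decreasing order until the budget runs out, with ties broken in a fixed order. The index functions may depend on the entire instance and on $\theta$. This class contains Whittle's policy and the risk-aware version of Akbarzadeh et al. (2024).

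**Proposition 1.** *For every $\theta>0$ and every even $N$, there is an instance with $T=3$ and $S=2$ on which every index policy has $\rho_\theta$-gap at least $\frac N4\big(\psi(1)-2\psi(1/2)\big)>0$.*

*Proof.* Take $M=n=N/2$, and let each reward be one minus a loss. There are two groups of $n$ arms.

- A *fragile* arm breaks with probability $1/2$ in the first transition. Activating it in period 1 costs $1$ and has no effect. If it is broken, it costs $1$ in period 2 unless it is activated then.
- A *flexible* arm can be served in period 1 at cost $1/2$. Otherwise it costs $1$ in period 2 unless it is activated then.

Let $B$ be the number of broken arms. Serving $B$ flexible arms in period 1 gives total loss $B/2$, whose certainty equivalent is $n(1/4+\psi(1/2))$.

Under an index policy, the number $m$ of flexible arms with non-negative index in period 1 is deterministic. If $j$ fragile arms are activated in that period, then between $m-j$ and $m$ flexible arms are served. The loss is thus at least
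$$j+\frac{m-j}2+(B-m)^+\ge\max\Big\{\frac m2,\ B-\frac m2\Big\}.$$
Its certainty equivalent is at least the average of those of $m/2$ and $B-m/2$. This average is $n(1/4+\psi(1)/2)$. ∎

### 3.2 Reduction to a Small Decision Tree

A *decision tree* is a finite-horizon MDP in which each state, or node, determines the path leading to it. We write $\hat R^\sigma$ for the total reward of a tree policy $\sigma$.

**Theorem 2.** *For every $T$ and all rational $\varepsilon\in(0,1)$ and $\kappa\ge1$, there is a computable constant $C=C(T,\varepsilon,\kappa)$ with the following property. From any instance with $N\ge C$, one can build in time $C\cdot\mathrm{poly}$ a decision tree with at most $C$ nodes and actions such that:*

*(a) for every bandit policy $\pi$, some tree policy $\sigma$ satisfies $R^\pi\approx_{\varepsilon,\kappa}\hat R^\sigma$;*

*(b) for every tree policy $\sigma$, some bandit policy $\pi_\sigma$ satisfies $R^{\pi_\sigma}\approx_{\varepsilon,\kappa}\hat R^\sigma$. Given the choices of $\sigma$, this policy runs in expected time $C\cdot\mathrm{poly}$.*

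*Proof Sketch.* We summarize a joint state by a bounded number of averages over arms, defined backward in time. Averages of log-moment generating functions determine the law of the next summary, including its tails. Averages of single-arm maxima determine which of these laws are available within the budget. The tree keeps one representative for each rounded summary. Appendix A gives the proof.

The size of the tree does not depend on $N$, $M$ or $S$, and the same tree serves every criterion.

**Corollary 3.** *For a larger constant $C(T,\varepsilon,\kappa)$ and all $N\ge C$, each of the following can be computed and run in expected time $C\cdot\mathrm{poly}$.*

*(a) For any non-decreasing $U:\mathbb R\to[0,1]$, given by an evaluation oracle, a policy $\pi$ with*
$$\mathbb E\,U(R^\pi+\varepsilon N)\ge\sup_{\pi'}\mathbb E\,U(R^{\pi'})-e^{-\kappa N}. \tag{2}$$

*(b) For $\rho_\theta$ with $0<|\theta|\le\kappa/T$, or for $\mathrm{CVaR}_\alpha$ with $e^{-\kappa N}\le\alpha\le1$, a policy with gap at most $\varepsilon N$.*

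The proof is in Appendix B. Part (a) needs neither continuity nor concavity, so it covers target probabilities and S-shaped utilities. Letting $\varepsilon$ decrease slowly enough that $C\le N$ gives a polynomial-time policy with gap $o(N)$, for fixed $T$ and $\theta$.

### 3.3 Limits of Approximation

The risk-neutral gap $O(\sqrt N)$ suggests looking for a polynomial rate. Risk aversion rules out every such rate.

**Theorem 4.** *Fix a rational $\theta>0$ and $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time policy has $\rho_\theta$-gap $O(N^{1-\delta})$ on all instances with $T=3$ and $S=2$. The same holds for randomized policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof Sketch.* Each edge of a graph is represented by arms whose risk premium is large when the edge is cut. We arrange that the most damaging rare event solves a maximum independent set problem. Whether a separate group of arms should insure itself in period 0 then reveals the answer. Appendix C gives the proof.

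## 4 Learning Policy

A system-wide crisis is too rare to be observed. It is made of single-arm transitions, however, and these can be learned separately.

### 4.1 Exploration Algorithm

Fix an integer $n$ and put $L=\log(4NTS^2n)$. Suppose that the pair $(x,a)$ of arm $i$ has been observed $j$ times in period $t$, with empirical kernel $\hat P$. Define
$$\underline P^i_t(y\mid x,a)=\Big(\hat P^i_t(y\mid x,a)-\sqrt{L/j}\Big)^+.$$
If $j=0$, set $\underline P=0$ and let $\hat P$ be arbitrary. The *pessimistic model* sends the missing mass
$$d^i_t(x,a)=1-\sum_y\underline P^i_t(y\mid x,a)$$
to an absorbing state $\dagger$ with reward zero.

**Algorithm 1 (Exploration).**

1. Split the arms into $\lceil N/M\rceil$ groups of at most $M$ arms. Give each group $n$ episodes, during which the other arms stay passive and their data are ignored.
2. In each such episode, every arm of the group runs a single-arm Markov policy that maximizes the probability of reaching $\dagger$ in its current pessimistic model.
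3. For each arm $i$, return the estimates for which this maximal probability was smallest. Call that probability $\omega^i$.

### 4.2 Sample Complexity

**Theorem 5.** *There is a constant $C(T,\varepsilon,\kappa)$ such that the following holds for $N\ge C$. Run Algorithm 1 with $n=\lceil CS^3\log(NS)\rceil$. With probability at least $1-\varepsilon$, simultaneously for all non-decreasing $U:\mathbb R\to[0,1]$, the data yield a policy that satisfies (2) in the true system and runs in time $C\cdot\mathrm{poly}$.*

### 4.3 Regret Bounds

**Theorem 6.** *Run Algorithm 1 with $n=\lceil K^{2/3}\rceil$. In the remaining episodes, play the dynamic programming policy for $\rho_\theta$ in the pessimistic model. Then*
$$\mathcal R(K)\le 14\,T^2e^{\theta T^2}\sqrt{S^3\log(4NTS^2K)}\;N K^{2/3}.$$

The exponential factor involves only the reward range of one arm. Like the bound of Akbarzadeh et al. (2024), Theorem 6 assumes exact planning, whereas Theorem 5 does not. Both theorems are proved in Appendix D.

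**Theorem 7.** *For every $\theta>0$ there is $c>0$ such that the following hold for all sufficiently large even $N$ and all $1\le K\le e^{cN}$, with $T=3$ and $S=2$.*

*(a) Every algorithm has $\mathcal R(K)\ge cNK^{2/3}$ on some instance.*

*(b) There is a prior under which Thompson sampling has Bayesian regret at least $cNK$.*

*Proof Sketch.* In a crisis, the agent must choose which broken machines to leave unrepaired. It can learn the right choice only by leaving machines unrepaired in normal times. This is costly, and no optimal policy does it. Appendix E gives the proof.

The minimax regret is therefore $NK^{2/3}$, up to a factor $\sqrt{\log(NK)}$, for fixed $T\ge3$, $S\ge2$ and $\theta$. In particular, no bound of the form $N^{O(1)}\sqrt K$ is possible. Some restriction on $K$ is needed, because Fei et al. (2020) obtain the rate $\tilde O(\sqrt K)$ with a constant that is exponential in $N$.

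## 5 Infinite-Horizon Discounted RB

Now let the arms be stationary, fix a rational $\beta\in(0,1)$, and let $R^\pi=\sum_{t\ge0}\beta^t\sum_i r^i(X^i_t,A^i_t)$.

**Corollary 8.** *Theorem 2 and Corollary 3 hold for the discounted reward, with $C=C(\beta,\varepsilon,\kappa)$ and with $0<|\theta|\le\kappa(1-\beta)$ in Corollary 3(b).*

*Proof.* Choose $T$ with $\beta^T/(1-\beta)\le\varepsilon/2$. On every trajectory, the periods $t\ge T$ contribute at most $\varepsilon N/2$. Apply Theorem 2 to the rewards $\beta^tr^i$ with accuracy $\varepsilon/2$. Appendix B then applies with the reward range $[0,N/(1-\beta)]$. ∎

## 6 Conclusion

System-level risk in restless bandits can be optimized to within $o(N)$ in polynomial time, and learned with regret nearly linear in $N$. Three features of the risk-neutral theory are lost: index policies, polynomial approximation rates, and square-root regret.

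Our construction of $C$ iterates an exponential $O(T)$ times, so Theorem 2 is a complexity result rather than a practical algorithm. Natural next questions are which classes of arms admit fast schemes, and what happens under long-run average criteria.

## Appendix A. Proof of Theorem 2

All nets below are finite sets of rational points inside the ball being covered, and they are nets for the $\ell_1$ norm. "Large $N$" means that $N$ exceeds a computable function of the dimensions, the tolerances, $T$ and $\kappa$.

### A.1 Technical Lemmas

**Lemma 9 (Coupling).** *Let $\eta\in(0,1)$, $\kappa\ge1$, $B=(\kappa+2)/\eta$ and $\delta=\eta^3/24$. Let each of $Y$ and $Y'$ be an average of $N$ independent, finitely supported vectors in $[-1,1]^d$. Put $\Lambda(u)=\frac1N\log\mathbb E\,e^{Nu\cdot Y}$, and define $\Lambda'$ likewise. Suppose that $|\Lambda(u)-\Lambda'(u)|\le\delta$ whenever $\|u\|_1\le B$. Then, for large $N$, there is a coupling with*
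$$\mathbb P(\|Y-Y'\|>4\eta)\le e^{-\kappa N}.$$

*Proof.* Write $A^+$ for the closed $4\eta$-neighborhood of a set $A$. By the theorem of Strassen (1965), the coupling exists if every nonempty subset $A$ of the support of $Y$ satisfies
$$\mathbb P(Y\in A)\le\mathbb P(Y'\in A^+)+e^{-\kappa N}. \tag{3}$$

Let $m$ and $m'$ be the two means. Jensen's inequality and Hoeffding's lemma give
$$u\cdot m\le\Lambda(u)\le u\cdot m+\|u\|_1^2/2, \tag{4}$$
and likewise for $\Lambda'$. Taking $u$ to be $\pm\eta$ times a coordinate vector yields $\|m-m'\|\le\eta/2+\delta/\eta\le\eta$.

Let $P_i$ be the laws of the summands of $Y$. Let $I(w)$ be the minimum of $\frac1N\sum_i\mathrm{KL}(Q_i\|P_i)$ over laws $Q_i$ whose means average to $w$. Then $I$ is convex and $I(m)=0$. The Gibbs variational formula gives $\Lambda(u)=\max_w\{u\cdot w-I(w)\}$, so by the minimax theorem
$$J(y):=\max_{\|u\|_1\le B}\{u\cdot y-\Lambda(u)\}=\min_w\{I(w)+B\|y-w\|\}. \tag{5}$$
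Define $I'$ and $J'$ in the same way. By hypothesis, $|J-J'|\le\delta$.

*Case 1: every point of $A$ is at distance at least $\eta$ from $m$.* Let $\ell=\min_AJ$, attained at $y_0$. By (4), $\ell\ge\eta^2/2$. The map $u\mapsto u\cdot y-\Lambda(u)$ is 2-Lipschitz. A Chernoff bound at each of the $C_0$ points of a $\delta$-net of the ball therefore gives
$$\mathbb P(Y\in A)\le C_0e^{-N(\ell-2\delta)}. \tag{6}$$
If $\ell>\kappa+1$, this proves (3) for large $N$.

Otherwise $J'(y_0)\le\ell+\delta\le\kappa+2$. By (5), some $w$ satisfies $I'(w)\le\ell+\delta$ and $\|w-y_0\|\le\eta$. Move it toward the mean by setting $w'=(1-\eta)w+\eta m'$. Then
$$\|w'-y_0\|\le3\eta,\qquad I'(w')\le(1-\eta)(\ell+\delta).$$
Let $Q$ be a product law attaining $I'(w')$, and let $E=\{\|Y'-w'\|\le\eta\}$. This event implies $Y'\in A^+$. Hoeffding's inequality gives $Q(E)\ge1-\eta/2$ for large $N$, and data processing gives
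$$NI'(w')\ge Q(E)\log\frac1{\mathbb P(E)}-\log2.$$
Since $1-\eta\le(1-\eta/2)^2$ and $\eta\ell/2\ge6\delta$, we obtain
$$\log\frac1{\mathbb P(E)}\le N(1-\eta/2)(\ell+\delta)+2\le N(\ell-5\delta)+2.$$
For large $N$, $\mathbb P(E)$ thus exceeds the right side of (6), which proves (3).

*Case 2: some point of $A$ is within $\eta$ of $m$.* Let $A'$ be the part of the support of $Y'$ outside $A^+$. If $A'$ is empty, (3) is trivial. Otherwise, every point of $A'$ is at distance more than $2\eta$ from $m'$, and $(A')^+$ is disjoint from $A$. Case 1 with the roles exchanged gives
$$\mathbb P(Y'\in A')\le1-\mathbb P(Y\in A)+e^{-\kappa N},$$
which is (3). ∎

**Lemma 10 (Matching actions).** *Let $g^i:\mathcal X^i\times\{0,1\}\to[-1,1]^d$ have the action as its first coordinate. Let $\mathcal V$ be an $\eta$-net of the $\ell_1$ unit ball, and put*
$$f^i(x)=\big(\max_a v\cdot g^i(x,a)\big)_{v\in\mathcal V}.$$
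*Let $F(\boldsymbol x)$ and $G(\boldsymbol x,\boldsymbol a)$ be the averages of $f^i$ and $g^i$ over the arms. Suppose that $N$ is large and $\|F(\boldsymbol x)-F(\boldsymbol x')\|\le\eta$. Then for every feasible $\boldsymbol a$ there is a feasible $\boldsymbol a'$ with*
$$\|G(\boldsymbol x,\boldsymbol a)-G(\boldsymbol x',\boldsymbol a')\|\le12\eta.$$

*Proof.* Let $\mathcal K(\boldsymbol x)$ be the convex hull of $\{G(\boldsymbol x,\boldsymbol a):\boldsymbol a\in\{0,1\}^N\}$. Its support function is 1-Lipschitz, and its values on $\mathcal V$ are the coordinates of $F(\boldsymbol x)$. The support functions of $\mathcal K(\boldsymbol x)$ and $\mathcal K(\boldsymbol x')$ thus differ by at most $3\eta$ on the unit ball. Hence some point of $\mathcal K(\boldsymbol x')$ is within $3\eta$ of $G(\boldsymbol x,\boldsymbol a)$.

That point is the mean of $G(\boldsymbol x',\tilde{\boldsymbol A})$ for some independent Bernoulli actions $\tilde A^i$. By Hoeffding's inequality, some realization is within $\eta$ of the mean, and so within $4\eta$ of $G(\boldsymbol x,\boldsymbol a)$. The first coordinate shows that it exceeds the budget by at most $4\eta N$. Deactivating the excess arms changes $G$ by at most $8\eta$. ∎

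**Lemma 11 (Sketches).** *For each $d$ and rational $\eta\in(0,1)$, there is a map that sends $z_1,\dots,z_N\in[-1,1]^d$ to a point of $\eta\mathbb Z^d$ within $\eta$ of their average. Call this point their sketch. The following tasks take time $C(d,\eta)\cdot\mathrm{poly}$.*

*(a) For independent $z_i$ with given finite laws, compute the exact law of the sketch and a preimage of each possible value.*

*(b) Given a passive and an active value for each $z_i$, list all sketches attainable with at most $M$ active values, with one such preimage for each.*

*Proof.* Place the vectors at the leaves of a balanced binary tree with $h=\lceil\log_2N\rceil+1$ levels. Label a vertex that has $n$ leaves by the sum of its children's labels (by $z_i$ at a leaf), rounded to the grid of mesh $n\eta/h$. Each level adds a total error of at most $N\eta/(2h)$. The sketch is the root label divided by $N$ and rounded to $\eta\mathbb Z^d$.

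A vertex has at most $(5h/\eta)^d\le C(d,\eta)N$ possible labels. Process the vertices from the leaves upward. For each label, store a preimage together with its probability in (a), or its least number of activations in (b). The probabilities have a common denominator of polynomial length. ∎

### A.2 Construction and Analysis

**Step 1: summaries.** We define maps $g^i_t$ and tolerances $\eta_t$ backward in time. In every period, $f_t^i$, $F_t$ and $G_t$ are obtained from $g^i_t$ and $\eta_t$ as in Lemma 10.

Start with $g^i_{T-1}(x,a)=(a,r^i_{T-1}(x,a))$ and $\eta_{T-1}=\varepsilon/(14T)$.

For $t<T-1$, let $B_t$ and $\delta_t$ be the constants of Lemma 9 for tolerance $\eta_{t+1}/8$ and exponent $\kappa+1$. The coordinates of $g^i_t(x,a)$ are $a$, $r^i_t(x,a)$, and the numbers
$$\frac1{B_t}\log\sum_yP^i_t(y\mid x,a)\,e^{u\cdot f^i_{t+1}(y)},$$
where $u$ ranges over a $(\delta_t/8)$-net of the ball of radius $B_t$. These numbers are rounded to rationals in $[-1,1]$ with error at most $\delta_t/(8B_t)$. Put $\eta_t=\delta_t/(56B_t)$, which is at most $\eta_{t+1}$.

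All dimensions and tolerances depend only on $T$, $\varepsilon$ and $\kappa$.

**Step 2: the tree.** Each node at depth $t$ carries a joint state $\hat{\boldsymbol x}$, and the root carries $\boldsymbol x_0$. Apply Lemma 11(b) to the vectors $g_t^i(\hat x^i,\cdot)$ with precision $\eta_t$. The resulting feasible joint actions are the actions of the node. Action $\hat{\boldsymbol a}$ earns $\sum_ir^i_t(\hat x^i,\hat a^i)$.

If $t<T-1$, apply Lemma 11(a) with precision $\eta_{t+1}/8$ to the vectors $f^i_{t+1}(X^i)$, where $X^i\sim P^i_t(\cdot\mid\hat x^i,\hat a^i)$. Create one child for each possible sketch. The child has the probability of that sketch and carries a joint state producing it.

The numbers of actions and children are bounded by constants, so the size and the construction time are as claimed.

**Step 3: one period.** Call a true state $\boldsymbol x$ and a node $\hat{\boldsymbol x}$ *matched* if $\|F_t(\boldsymbol x)-F_t(\hat{\boldsymbol x})\|\le\eta_t$. For a matched pair, any action on either side can be answered on the other side so that
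$$\|G_t(\boldsymbol x,\boldsymbol a)-G_t(\hat{\boldsymbol x},\hat{\boldsymbol a})\|\le14\eta_t. \tag{7}$$
Indeed, Lemma 10 gives an answer within $12\eta_t$, and replacing it by the listed action with the same sketch costs $2\eta_t$. An answer is found by searching the list of Lemma 11(b).

By (7), the two rewards in period $t$ differ by at most $\varepsilon N/T$.

For $t<T-1$, let $Y$ and $Y'$ be the values of $F_{t+1}$ after one bandit transition from $(\boldsymbol x,\boldsymbol a)$ and from $(\hat{\boldsymbol x},\hat{\boldsymbol a})$. On the ball of radius $B_t$, their functions $\Lambda$ and $\Lambda'$ differ by at most
$$14B_t\eta_t+\frac{\delta_t}4+\frac{\delta_t}4=\frac{3\delta_t}4. \tag{8}$$
The last two terms on the left account for the rounding and the net.

Put $p=e^{-(\kappa+1)N}$. Lemma 9 couples $Y$ and $Y'$ within $\eta_{t+1}/2$, except with probability $p$. The two sketches can therefore be coupled within $3\eta_{t+1}/4$, except with probability $p$. Such a coupling is found by solving a transportation problem of constant size. When the sketches are this close, the next true state and the child are matched.

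**Step 4: the whole horizon.** Run the bandit and the tree together from the matched pair $(\boldsymbol x_0,\boldsymbol x_0)$. For (a), let $\pi$ act and answer in the tree. For (b), let $\sigma$ act and answer in the bandit. After observing the next true state, draw the child from the coupling, conditionally on the observed sketch. If the match ever fails, continue with arbitrary answers and independent transitions.

Given the joint past and both actions, each side moves according to its own kernel. The leading side therefore has the law of its given policy, and the answering side has the law of some randomized history-dependent policy. The match fails with probability at most $Tp\le e^{-\kappa N}$. Otherwise, the total rewards differ by at most $\varepsilon N$. ∎

## Appendix B. Proof of Corollary 3

Apply Theorem 2 with $\varepsilon'=\varepsilon/5$ and exponent $\kappa+1$.

For (a), choose $\sigma$ to maximize $\mathbb E\,U(\hat R^\sigma+\varepsilon'N)$ and play $\pi_\sigma$. Each of the two couplings costs a shift of $\varepsilon'N$ and a probability $e^{-(\kappa+1)N}$. This gives (2).

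For (b), let $Z\approx_{\varepsilon',\kappa+1}Z'$, both with values in $[0,NT]$. On this interval, $e^{-\theta z}$ varies by at most $|\theta|NTe^{|\theta|NT}\,\mathbb E\,e^{-\theta Z'}$. Hence
$$\mathbb E\,e^{-\theta Z}\le\big(e^{|\theta|\varepsilon'N}+|\theta|NTe^{-N}\big)\,\mathbb E\,e^{-\theta Z'}.$$
Together with the symmetric inequality, this gives, for large $N$,
$$|\rho_\theta(Z)-\rho_\theta(Z')|\le\varepsilon'N+NTe^{-N}\le2\varepsilon'N.$$
The same bound holds for $\mathrm{CVaR}_\alpha$, by replacing a maximizer $s\in[0,NT]$ in its definition with $s-\varepsilon'N$.

Both criteria are quasi-convex in the law, so some deterministic tree policy is optimal. Evaluate each of these finitely many policies to within $\varepsilon'N/2$, take the best one, and play $\pi_\sigma$. The gap is at most $5\varepsilon'N$. ∎

## Appendix C. Proof of Theorem 4

Constants in this appendix depend only on $\theta$. Bounding a maximum of exponentials by their sum shows that any random variables $Z_1,\dots,Z_q$ satisfy
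$$\min_j\rho_\theta(Z_j)-\frac{\log q}\theta\le\rho_\theta\big(\min_jZ_j\big)\le\min_j\rho_\theta(Z_j). \tag{9}$$

**Step 1: notation.** Take a graph on $\{1,\dots,m-1\}$ with independence number $\alpha$, and an integer $1\le k<m$. Deciding whether $\alpha>k$ is NP-complete. Add a vertex $m$ adjacent to all others. Let $E$ be the resulting edge set and $d_j$ the degrees. Put $c_j=1$ for $j<m$ and $c_m=k+1$.

Let $W$ consist of the points $w_j=j/(m+1)$ for $0\le j\le m+1$. For a law $\mu$ on $W$, put $h_j(\mu)=\mathbb E_{\lambda\sim\mu}(w_j-\lambda)^+$. Let $\bar h_j\le1/2$ be its value at the uniform law, and put $z_j=h_j(\mu)-\bar h_j$ for $1\le j\le m$. Finally, set
$$\eta=\frac1{2(m+2)^2},\qquad\gamma=\frac{\psi(\eta)}\eta\le\frac12.$$

Every $z\in[0,\eta]^m$ arises from some $\mu$. To see this, extend $z$ by zeros and take
$$\mu(w_l)=\frac1{m+2}+(m+1)(z_{l-1}-2z_l+z_{l+1}).$$
These weights are non-negative and sum to one. Summation by parts gives $h_j(\mu)-\bar h_j=z_j$.

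**Step 2: the arms.** An arm that *holds job $w$* earns $w$ if it is activated in period 2. For a large integer $n$, a type of mass $b$ has $nb$ copies. The budget is $M=nb_0$. All counts are rounded to integers with error at most one. Rewards not mentioned below are zero, and actions have no other effects.

| Type | Mass | Behavior |
|---|---|---|
| Edge $\{j,l\}\in E$ | $1$ | The first transition picks $j$ or $l$ uniformly. If it picks $j$, the arm earns $1-\bar h_j$ in period 1 and holds job $w_j$; likewise for $l$. |
| Guard $(j,o)$, with $1\le j\le m$ and $o\in\{0,\eta\}$ | $2m$ | If activated in period 1, it earns $\bar h_j+o$. Otherwise it holds job $w_j$. |
| Choice | $\gamma$ | If activated in period 0, it earns $\bar h_m+\eta/2$. Otherwise it holds job $w_m$. |
| Risky | $H$ | In the second transition, it receives job $1$ with probability $1/2$. Otherwise it earns $1$ in period 2 under either action. |
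| Filler $j$, with $1\le j\le m+1$ | $b_j$ | It holds job $w_j$. |

Each type needs only two states.

Let $c>0$ be a rational lower bound for $\psi''$ on $[0,1]$. Linear interpolation gives, for $\lambda\in W$,
$$\lambda/2+\psi(\lambda)=\text{const}+s_0\lambda+\sum_{j=1}^ms_j(w_j-\lambda)^+. \tag{10}$$
Here $0<s_0\le1$, $\sum_{j\ge1}s_j\le1$, and $s_j\ge c/(m+1)$ for $j\ge1$. Set
$$H=\frac{3m(m+1)}c,\qquad b_{m+1}=4m^2+1,\qquad b_0=Hs_0+b_{m+1},$$
$$b_j=Hs_j-2m-\frac{d_j}2+\gamma(d_j-c_j)\quad(1\le j\le m).$$
All masses are non-negative, and $M\le N=O(nm^2)$. The budget suffices to activate all choice arms in period 0 and all guards in period 1.

**Step 3: the value of the first action.** Let $V(u)$ be the optimal value when a fraction $u$ of the choice arms is passive in period 0. We claim that
$$V(u)=n\min_\mu\Phi(\mu,u)+O(m^2\log n), \tag{11}$$
where
$$\begin{aligned}\Phi(\mu,u)={}&\mathbb E_\mu\Big[b_0\lambda+H\big(1-\lambda/2-\psi(\lambda)\big)+\sum_{j=1}^{m+1}b_j(w_j-\lambda)^+\Big]\\&+\sum_{\{j,l\}\in E}\Big(1+\frac{z_j+z_l}2-\psi(z_j-z_l)\Big)\\&+2m\sum_{j=1}^m\big(2\bar h_j+\max\{z_j,0\}+\max\{z_j,\eta\}\big)\\&+\gamma\big(\bar h_m+\eta/2+u(z_m-\eta/2)\big).\end{aligned}$$

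We prove this by backward induction. In period 2, the best $M$ jobs are worth
$$\min_{\lambda\in W}\Big\{M\lambda+\sum_{\text{jobs }w}(w-\lambda)^+\Big\}.$$
By (9), we may exchange this minimum with $\rho_\theta$ over the second transition, at cost $O(\log m)$. By (1), each risky arm then contributes $1-\lambda/2-\psi(\lambda)$.

In period 1, we maximize a minimum over $\lambda$ of functions that are affine in the numbers of activated guards. Allowing these $2m$ numbers to be fractional changes the value by $O(m)$. The minimax theorem turns the result into a minimum over $\mu$. In it, each guard contributes $\max\{\bar h_j+o,h_j(\mu)\}$, and each edge arm that picked $j$ contributes $1+z_j$.

Given the first action, this expression depends on the first transition only through $|E|$ counts. Thus at most $(n+1)^{|E|}$ laws $\mu$ are needed to attain the minimum. A second use of (9) costs $O(m^2\log n)$, and (1) gives the edge terms. Rounding the masses costs $O(m)$. This proves (11).

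**Step 4: evaluating the minimum.** Substitute (10) into $\Phi$, and use the identity $\max\{z,0\}+\max\{z,\eta\}=\eta+z+\operatorname{dist}(z,[0,\eta])$. By the choice of the masses,
$$\Phi(\mu,u)=\text{const}+2m\sum_j\operatorname{dist}(z_j,[0,\eta])+\Psi(z,u),$$
where
$$\Psi(z,u)=\gamma\sum_j(d_j-c_j)z_j-\sum_{\{j,l\}\in E}\psi(z_j-z_l)+\gamma u(z_m-\eta/2).$$
The function $\Psi$ is $2m$-Lipschitz in each $z_j$. Projecting $z$ onto $[0,\eta]^m$ therefore does not increase $\Phi$, and Step 1 shows that the projected point is attainable. Since $\Psi$ is concave in $z$, the minimum is attained at a vertex $z=\eta\mathbf 1_A$.

Let $e(A)$ be the number of edges inside $A$. Exactly $\sum_{j\in A}d_j-2e(A)$ edges leave $A$, so
$$\Psi(\eta\mathbf 1_A,u)=-\psi(\eta)\Big[\sum_{j\in A}c_j-2e(A)-u\big(\mathbf 1\{m\in A\}-\tfrac12\big)\Big].$$
Among sets that omit $m$, the bracket has maximum $\alpha+u/2$. Among sets that contain $m$, it has maximum $k+1-u/2$. Hence
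$$V(u)=\text{const}-n\psi(\eta)\max\{\alpha+u/2,\ k+1-u/2\}+O(m^2\log n).$$

**Step 5: conclusion.** Take $n=m^{\lceil10/\delta\rceil}$, so that the instance is built in polynomial time. Since $\psi(\eta)=\Omega(m^{-4})$, both $N^{1-\delta}$ and $m^2\log n$ are $o(n\psi(\eta))$.

Call the first action *wrong* if $\alpha>k$ and $u\ge1/2$, or if $\alpha\le k$ and $u<1/2$. For large $m$, a wrong action loses at least $n\psi(\eta)/5$. A policy with gap $\Delta$ therefore takes one with probability at most $\exp\big(\theta\Delta-\theta n\psi(\eta)/5\big)$. If $\Delta=O(N^{1-\delta})$, this tends to zero, so the first action decides whether $\alpha>k$. ∎

## Appendix D. Proofs of Theorems 5 and 6

### D.1 Technical Lemmas

Let $\mathcal G$ be the event that every estimate formed in Algorithm 1 satisfies $\underline P\le P$ entrywise.

**Lemma 12.** *We have $\mathbb P(\mathcal G)\ge1-1/n$, and $\mathbb E[\omega^i\mathbf 1_{\mathcal G}]\le5T\sqrt{S^3L/n}$ for every arm $i$.*

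*Proof.* By Hoeffding's inequality, each entry at each sample size fails with probability at most $e^{-2L}$. A union bound over at most $2NTS^2n$ cases proves the first claim.

Fix an arm and one of its episodes. If its current estimate satisfies $\underline P\le P$, every path avoiding $\dagger$ is at most as likely in the pessimistic model as in the true one. The maximal probability of reaching $\dagger$ is then at most the conditional expectation of $\sum_td^i_t(X^i_t,A^i_t)$ during that episode.

A pair observed $j$ times has $d\le\min\{1,S\sqrt{L/j}\}$, so its first $J$ visits contribute at most $3S\sqrt{LJ}$. Each period has at most $2S$ pairs and $n$ visits in total. By Cauchy–Schwarz, the sum over periods and episodes is at most $3TS\sqrt{2SLn}$. The second claim follows because a minimum over $n$ episodes is at most their average. ∎

Now fix an outcome of the exploration in $\mathcal G$, and run any policy on the true system. Independently *mark* each transition $(x,a,y)$ with probability $1-\underline P^i_t(y\mid x,a)/P^i_t(y\mid x,a)$. Sending each arm to $\dagger$ at its first mark produces the pessimistic dynamics. Let $D$ be the number of arms that are ever marked.

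**Lemma 13.** *Reveal the transitions and their marks in time order, one arm at a time. Let $Q$ be a law under which each of them, given everything revealed earlier, has density at most $\Gamma\ge1$ with respect to its true law. Then, for $s\ge0$,*
$$\mathbb E_Q\,e^{sD}\le\exp\Big((e^s-1)\Gamma^{T-1}\sum_i\omega^i\Big).$$

*Proof.* Let $\omega^i_t$ be the maximal probability of reaching $\dagger$ from the state of arm $i$ in period $t$, with $\omega_t^i=1$ once the arm is marked. Under the true transition law, $\omega^i_{t+1}$ has conditional mean at most $\omega^i_t$, whatever the action. Under $Q$, its conditional mean is at most $\Gamma\omega^i_t$.

Consider the product over arms of the factors $1+(e^s-1)\Gamma^{T-1-t}\omega^i_t$. It is a $Q$-supermartingale when the factors are updated one at a time. Its final value is $e^{sD}$, and its initial value is at most the stated bound. ∎

### D.2 Proof of Theorem 5

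The case $T=1$ needs no learning, so assume $T\ge2$. Build the tree of Appendix A from the empirical kernels $\hat P$, with accuracy $\varepsilon/2$. Put
$$p=e^{-(\kappa+1)N},\qquad\zeta=\min_t\frac{\delta_te^{-2B_t}}4,\qquad s=\frac{2(\kappa+2)}\zeta.$$
For a suitable $C$, Lemma 12 and Markov's inequality show that, with probability at least $1-\varepsilon$, the event $\mathcal G$ holds and $\sum_i\omega^i\le e^{-s}N$. Fix such an outcome.

Call a state–action pair *accurate* if $\sum_id^i_t(x^i,a^i)\le\zeta N$. Under any policy, Lemma 13 with $\Gamma=1$ gives $\mathbb P(D\ge\zeta N/2)\le p$. For large $N$, Chebyshev's inequality shows that an inaccurate pair produces at least $\zeta N/2$ marks with probability at least $1/2$. The pair in any given period is therefore inaccurate with probability at most $2p$.

Both $P$ and $\hat P$ dominate $\underline P$, so their total variation distance is at most $d^i_t$. At an accurate pair, replacing $\hat P$ by $P$ thus changes $\Lambda$ by at most $e^{2B_t}\zeta\le\delta_t/4$. This fits within the slack in (8). The coupling of Step 3 therefore still exists between the *true* transition and the tree.

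Let $W$ be the optimal value function of the tree for the terminal payoff $U(\hat R+\varepsilon N/2)$. Repeating Step 4, and counting an inaccurate pair as a failure, gives
$$W(\text{root})\ge\sup_{\pi'}\mathbb E\,U(R^{\pi'})-3Tp.$$

The agent cannot compute the coupling, so it uses the following policy $\pi$. It takes an optimal tree action and answers it as in (7). It then moves to the child with the largest $W$ among those whose sketch is within $3\eta_{t+1}/4$ of the observed sketch. If there is no such child, it stays passive from then on, and we set $W=0$.

Whenever the coupling succeeds, this choice is at least as good as the coupled child. The expected value of $W$ therefore falls by at most $3p$ per period. At the end, $U(R^\pi+\varepsilon N)\ge W$. The total loss is at most $6Tp\le e^{-\kappa N}$. ∎

### D.3 Proof of Theorem 6

**Exploration.** Any policy activates at most $MT$ arms in an episode. Its total reward can thus be coupled within $MT^2$ of the reward of the passive policy. Each exploration episode costs at most $2MT^2$, and all of them together cost at most $4NT^2n$. This proves the bound if exploration uses all $K$ episodes.

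**Pessimism.** Otherwise, work on $\mathcal G$. Let $V_t$ and $\underline V_t$ be the optimal entropic values of the true and pessimistic models, with dynamic programming policies $\pi^*$ and $\underline\pi$.

Replacing the states of some arms by $\dagger$ cannot increase $\underline V_t$, because rewards are non-negative and a policy may ignore those arms. Coupling each transition through the marks and inducting backward gives
$$\rho_\theta(R^{\underline\pi})\ge\underline V_0(\boldsymbol x_0)$$
in the true system.

**Cost of pessimism.** In the pessimistic model, one admissible policy continues each absorbed arm by a simulated true trajectory and applies $\pi^*$. The first simulated state is drawn proportionally to $P-\underline P$. Hence
$$\underline V_0(\boldsymbol x_0)\ge\rho_\theta(R^{\pi^*}-TD)=V_0(\boldsymbol x_0)-\frac1\theta\log\mathbb E_Q\,e^{\theta TD},$$
where $Q$ is the law of the marked trajectory under $\pi^*$, reweighted by $e^{-\theta R^{\pi^*}}$.

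Under $Q$, each joint transition is the true one reweighted by $e^{-\theta V_{t+1}}$. Changing the state of one arm changes $V_{t+1}$ by at most $T$, since a policy can simulate that arm from the other state. Lemma 13 therefore applies with $\Gamma=e^{\theta T}$. Using $e^{\theta T}-1\le\theta Te^{\theta T}$, the gap of $\underline\pi$ is at most $Te^{\theta T^2}\sum_i\omega^i$.

Outside $\mathcal G$, the gap is at most $NT$. By Lemma 12,
$$\mathcal R(K)\le4NT^2n+5KNT^2e^{\theta T^2}\sqrt{S^3L/n}+KNT/n.$$
Substituting $K^{2/3}\le n\le\min\{2K^{2/3},K\}$ gives the result. ∎

## Appendix E. Proof of Theorem 7

The positive constants $c_0,c_1,c_2$ below depend only on $\theta$.

**Step 1: the instances.** In the first transition, each arm breaks with probability $1/2$ under either action. In the second transition, working arms stay working and activated arms are repaired. A broken passive arm $i$ stays broken with probability $p_i$ and recovers otherwise. The only reward is one unit for each working arm in period 2.

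Split the arms into pairs. Each pair has a *good* arm with $p_i=1/2$ and a *bad* arm with $p_i=1/2+\Delta$, where $0<\Delta\le1/4$. The prior chooses the bad arm of each pair uniformly and independently. We bound the prior average $\bar{\mathcal R}$ of the regret.

Put
$$g=\frac{1+e^\theta}2,\qquad\tau=\frac{\log((1+g)/2)}{\log g},\qquad M=\lceil\tau N\rceil.$$
Strict convexity of $s\mapsto\log((1+e^s)/2)$ gives $1/2<\tau<g/(1+g)$.

Let $B$ be the number of broken arms in period 1, and let $\xi=(B-M)^+$ be the overflow. A policy leaves some set $\mathcal U$ of broken arms passive, with $|\mathcal U|\ge\xi$. Writing $\mathcal U_b$ for the bad arms in $\mathcal U$, we have
$$\mathbb E\,e^{\theta(N-R^\pi)}=\mathbb E\big[g^{|\mathcal U|}e^{\Delta'|\mathcal U_b|}\big],\qquad\Delta'=\log\Big(1+\frac{\Delta(e^\theta-1)}g\Big)\ge c_2\Delta.$$
Since $M\ge N/2$, all bad arms can be repaired. An optimal policy therefore leaves exactly $\xi$ good broken arms passive, and attains $\mathbb E\,g^\xi$.

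**Step 2: a tilted law.** Let $Q$ be the law of the period-1 state reweighted by $g^\xi$. It is the same for all instances. By the choice of $M$, we have $1/g\le\mathbb E\,g^{B-M}\le1$, and so $\mathbb E\,g^\xi\le2$. It follows that
$$Q\ge\frac12\,\mathbb P,\qquad Q\ge\frac1{2g}\,\tilde{\mathbb P},$$
where under $\tilde{\mathbb P}$ the arms break independently with probability $g/(1+g)$. The second inequality and Hoeffding's inequality give, for large $N$,
$$\mathbb E_Q\,\xi\ge c_1N,\qquad\mathbb E\,\xi\le Ne^{-c_0N}. \tag{12}$$
By Jensen's inequality, the gap of any policy satisfies
$$\theta\cdot\text{gap}=\log\mathbb E_Q\big[g^{|\mathcal U|-\xi}e^{\Delta'|\mathcal U_b|}\big]\ge\frac{\log g}2\,\mathbb E\big[|\mathcal U|-\xi\big]+c_2\Delta\,\mathbb E_Q|\mathcal U_b|. \tag{13}$$
Both terms on the right are non-negative.

**Step 3: the cost of information.** Let $J$ be the expected total number of broken passive arms over the $K$ episodes, averaged over the prior. By (12) and the first term of (13),
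$$\theta\bar{\mathcal R}\ge\frac{\log g}2\big(J-KNe^{-c_0N}\big). \tag{14}$$

**Step 4: the cost of ignorance.** Fix an episode $k$. Let $f_i\in[0,1]$ be the probability that $\pi_k$ puts arm $i$ in $\mathcal U$ when the period-1 state is drawn from $Q$. It is a function of the learner's past, including its randomization. By (12), $\sum_if_i\ge c_1N$.

Compare an instance with the one obtained by swapping the pair that contains $i$. Let $v_i$ be the total variation distance between the two laws of the learner's history. Only transitions of broken passive arms of this pair distinguish the instances, and each has relative entropy at most $8\Delta^2$. Let $J_i$ be the expected number of these transitions in the first instance. The chain rule and Pinsker's inequality give $v_i\le2\Delta\sqrt{J_i}$.

Arm $i$ is bad in exactly one of the two instances, and the two means of $f_i$ differ by at most $v_i$. Let $\bar{\mathbb E}$ denote expectation over both the prior and the history. Since $\bar{\mathbb E}\sum_iJ_i=2J$, Cauchy–Schwarz gives
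$$\bar{\mathbb E}\sum_{i\text{ bad}}f_i\ge\frac12\bar{\mathbb E}\sum_if_i-\frac14\bar{\mathbb E}\sum_iv_i\ge\frac{c_1N}2-\Delta\sqrt{NJ}.$$
By the second term of (13),
$$\theta\bar{\mathcal R}\ge c_2K\Delta\Big(\frac{c_1N}2-\Delta\sqrt{NJ}\Big). \tag{15}$$

**Step 5: conclusion.** Let $K\le e^{c_0N/2}$, with $N$ large.

For (a), take $\Delta=K^{-1/3}/4$. If $J\le c_1^2NK^{2/3}$, then (15) gives $\bar{\mathcal R}=\Omega(NK^{2/3})$. Otherwise, (14) gives the same order. Some instance has regret at least $\bar{\mathcal R}$.

For (b), take $\Delta=1/4$. Thompson sampling always plays an optimal policy of some instance in the family, so $|\mathcal U|=\xi$. By (12), $J\le Ne^{-c_0N/2}$, and (15) gives $\bar{\mathcal R}=\Omega(NK)$. ∎
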